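\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\av}{av}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\one{\mathbf{1}}
\def\MSE{\mathrm{MSE}}
\def\htheta{\hat\theta}

\begin{document}

\title{Total Variation Denoising Beyond Lipschitz Smoothness:\\
Exact Rates on Grids, and a Second Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study total variation denoising, or the fused lasso, on a grid with $n$ nodes in dimension $d\ge3$. For smooth signals, the known risk bounds stop at $n^{-1/d}$. Sadhanala, Wang and Tibshirani saw faster convergence on a linear signal, and asked whether the estimator reaches $n^{-2/(2+d)}$, the minimax rate of first-order Sobolev classes. We answer this over H\"older classes of every order $s\ge1$, in every dimension $d\ge3$. Put $s_*=\min\{s,3\}$. If $s_*\le d/2$, the worst-case risk under the best tuning has exact order $(n^{-1/d}\sqrt{\log n})^{2s_*/(s_*+1)}$, which is slower than the Sobolev rate. This covers every $s$ when $d\ge6$. If $s_*>d/2$, the worst-case risk is $o(n^{-2/(2+d)})$, so the estimator is strictly faster than the Sobolev rate, and than any histogram with cubic bins. The upper bounds start from a bias inequality that is valid at every signal. The strict improvement comes from showing that the effective penalty created by the noise has no flat pieces.
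\end{abstract}

\section{Introduction}

Let $V=\{1,\ldots,\ell\}^d$ be the nodes of a $d$-dimensional grid graph, and let $n=\ell^d$. Let $D$ be the edge incidence matrix, so that $D\theta$ lists the differences of $\theta$ across edges. We observe
\begin{equation}\label{eq:model}
y_i=\theta_{0,i}+\sigma\zeta_i,\qquad \zeta_i\sim N(0,1)\ \text{independently for } i\in V,
\end{equation}
and wish to estimate $\theta_0$. Throughout, $d\ge3$ and $\sigma>0$ are fixed.

Our interest is in smooth signals. For $s\ge1$, write $\|f\|_{C^s}\le1$ if the derivatives of $f:\R^d\to\R$ of orders $0,\ldots,k=\lceil s\rceil-1$ are bounded by $1$, and those of order $k$ are $(s-k)$-H\"older with constant $1$. The \emph{discrete H\"older class} of order $s$ is
\[
\cH_d^s=\big\{\theta:\ \theta_i=f(i/\ell)\text{ for } i\in V,\ \|f\|_{C^s}\le1\big\}.
\]

\paragraph{Estimator under consideration.}
The \emph{total variation (TV) denoising} or \emph{fused lasso} estimator \citep{rof,fuse} is
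\begin{equation}\label{eq:tv}
\htheta_\lambda=\argmin_{\theta\in\R^V}\ \tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1 .
\end{equation}
By \emph{standard tuning} we mean $\lambda=A\sigma\sqrt{\log n}$ for a fixed $A\ge A_0$, where $A_0$ is a large constant depending only on $d$. The estimator is piecewise constant, and is usually chosen for its handling of sharp edges. The question here is what that choice costs where the signal varies gradually.

\paragraph{Notation.}
We write $\MSE(\htheta,\theta_0)=\|\htheta-\theta_0\|_2^2/n$ and call its expectation the risk. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. We abbreviate
\[
\alpha_n=n^{-1/d}\sqrt{\log n},\qquad s_*=\min\{s,3\},
\]
and call $n^{-2/(2+d)}$ the \emph{Sobolev rate}.

\paragraph{Review: TV and Sobolev classes.}
\citet{hr}, improving on \citet{gtf}, bounded the error of \eqref{eq:tv} by a multiple of $(1+\|D\theta_0\|_1\sqrt{\log n})/n$. For a fixed nonconstant smooth function this is of order $\alpha_n$, however many derivatives the function has. \citet{swt} showed that $\alpha_n$ is the minimax rate over the TV ball $\|D\theta\|_1\le n^{1-1/d}$. They also showed that the inscribed Sobolev ball, with $\|D\theta\|_2$ of order $n^{1/2-1/d}$, has the faster minimax rate $n^{-2/(2+d)}$. They asked whether TV denoising attains it, and reported that it appears to beat $n^{-1/3}$ on a linear signal in 3d. The question is raised again, for H\"older classes, by \citet{ktf}.

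\paragraph{Review: finer results.}
The oracle inequality of \citet{hr} also treats H\"older exponents below one, and signals with few nonzero differences. In 2d, rates faster than the worst case are known for signals that are constant on rectangles \citep{cg,zhang}. We know of no published bound that explains the experiment with the linear signal.

There is a reason for the difficulty. Each level set of $\htheta_\lambda$ is a ground state of an Ising model in a random field \citep{chambolle}, and for a linear signal the error measures the roughness of a tilted interface in that model. Roughness exponents have been established when the perimeter is replaced by a quadratic energy \citep{dep}. \citet{rw} prove flatness for the Euclidean perimeter in the plane, and note that the perimeter induced by the grid, which lacks ellipticity, lies beyond their method.

\section{Summary of results}

\paragraph{Rates over the H\"older scale.}
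Section \ref{sec:holder} makes two points.
\begin{itemize}
\item At any signal, the risk of TV denoising is at most the Sobolev minimax risk for the radius $\|D\theta_0\|_2$, plus explicit bias terms. Over $\cH_d^s$ this gives $n^{-2/(2+d)}+\alpha_n^{2s_*/(s_*+1)}$, a polynomial improvement on $\alpha_n$ for every $s>1$.
\item The term $\alpha_n^{2s_*/(s_*+1)}$ cannot be reduced, even in its logarithm, by any choice of $\lambda$. This includes choices that use the data or the true signal.
\end{itemize}

\paragraph{Going below the Sobolev rate.}
Sections \ref{sec:below} and \ref{sec:phase} concern the other term.
\begin{itemize}
\item Whenever the bias terms are $o(n^{-2/(2+d)})$ over $\cH_d^s$, so is the whole risk. This holds for the linear signal of \citet{swt} in dimensions $3$, $4$ and $5$.
\item Hence the best worst-case risk over $\cH_d^s$, divided by the Sobolev rate, tends either to $0$ or to $\infty$. It tends to $0$ exactly when $s>d/2$ and $d\le5$.
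\end{itemize}

\paragraph{Other considerations.}
Several of our tools have precedents. That a convex least squares estimator has a small variance, so that any failure lies in its bias, is a theme of \citet{kpr}. Lemma \ref{lem:cutoff} is a discrete form of a localization argument of \citet{bcn}. Lemma \ref{lem:max} adapts the classical density estimate for minimal surfaces \citep{maggi}. The lower bound separates large contours from small ones, as in Peierls arguments for random fields \citep{ffs}. The geometric step in Lemma \ref{lem:noflat} was suggested by the absence of corners in the Monge--Amp\`ere obstacle problem \citep{savin}, although we use no result from that theory.

\section{Analysis over H\"older classes}\label{sec:holder}

\subsection{An upper bound at every signal}

Place $V$ inside the discrete torus $\T=(\Z/4\ell\Z)^d$, whose incidence matrix we also denote by $D$. Let $S_r$ be the moving average on $\T$ over a cube with $r^d$ nodes, and let $K_r=S_r^TS_r$. Thus $K_r$ is a symmetric kernel smoother of bandwidth $r$. Let $E_h$ be the set of grid edges lying within distance $2h$ of the boundary of $V$. All proofs are in the appendix.

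\begin{theorem}\label{thm:oracle}
Let $\ell\ge2$ and $\lambda\ge A_0\sigma\sqrt{\log n}$. Let $\theta\in\R^\T$ be any extension of $\theta_0$. For all integers $1\le m,r,h\le\ell$,
\begin{multline*}
\E\,\MSE(\htheta_\lambda,\theta_0)\le
C\Big(\frac{\sigma^2}{m^d}+\frac{m^2\|D\theta\|_2^2}{n}\Big)
+C\Big(\frac{\lambda^2}{r^2}+\frac{\lambda\|D(\theta-K_r\theta)\|_1}{n}\Big)\\
+C\Big(\frac{\lambda^2}{h\ell}+\frac{\lambda\|(D\theta_0)_{E_h}\|_1}{n}\Big),
\end{multline*}
where $C$ depends only on $d$.
\end{theorem}

The first bracket is the usual bound for a histogram with bins of side $m$. The second bounds the squared bias on the torus, and the third accounts for the boundary. The important feature is that the second bracket charges only the variation of $\theta-K_r\theta$. It is obtained by comparing the mean of the estimator with its own translates.

\begin{corollary}\label{cor:upper}
For $s\ge1$ and standard tuning,
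\[
\sup_{\theta_0\in\cH_d^s}\E\,\MSE(\htheta_\lambda,\theta_0)
=O\big(n^{-2/(2+d)}+\alpha_n^{2s_*/(s_*+1)}\big).
\]
\end{corollary}

\begin{remark}
The tuning does not depend on $s$. The parameters $m,r,h$ occur only in the analysis.
\end{remark}

\subsection{A lower bound for every tuning parameter}

\begin{theorem}\label{thm:lower}
For each $s\ge1$ there are $c>0$ and signals $\theta_0\in\cH_d^s$, one for each $n$, such that
\[
\P\Big(\inf_{\lambda\ge0}\MSE(\htheta_\lambda,\theta_0)\ge c\,\alpha_n^{2s_*/(s_*+1)}\Big)\to1 .
\]
\end{theorem}

A small $\lambda$ leaves isolated noise spikes in the fit. Any $\lambda$ large enough to remove them exerts a force of order $\sqrt{\log n}$ per edge on every large contour, and this force distorts the signal.

\begin{remark}
For $s\le3$ the signal in the proof is a sinusoid. For $s>3$ it is linear, and the error comes from flattening near the boundary. This is why the rate saturates at $s=3$.
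\end{remark}

\section{Analysis below the Sobolev rate}\label{sec:below}

Extra smoothness does not reduce the first bracket in Theorem \ref{thm:oracle}. On a fixed nonconstant linear function, a histogram with cubic bins of any size has risk at least $cn^{-2/(2+d)}$. One might expect the same of TV denoising. The penalty $\|D\theta\|_1$ is a linear function on the cone of increasing signals, so it does nothing by itself to straighten their level sets. The next theorem shows that TV denoising nevertheless does better.

\begin{theorem}\label{thm:below}
Use standard tuning.
\begin{enumerate}
\item[(a)] If $s_*>d/2$, then $\sup_{\theta_0\in\cH_d^s}\E\,\MSE(\htheta_\lambda,\theta_0)=o(n^{-2/(2+d)})$.
\item[(b)] Let $d\ge3$ be arbitrary, fix $K,\epsilon>0$, and let $V_\epsilon$ be the nodes at distance at least $\epsilon\ell$ from the boundary. Uniformly over linear signals $\theta_{0,i}=p\cdot i$ with $|p|\le K/\ell$,
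\[
\frac1n\sum_{i\in V_\epsilon}\E(\htheta_{\lambda,i}-\theta_{0,i})^2=o(n^{-2/(2+d)}).
\]
\end{enumerate}
\end{theorem}

The proof studies the expected minimal energy per node, $F(p)$, for a linear signal of slope $p$. This convex function is the effective penalty once the noise has been averaged out. There are three steps.
\begin{enumerate}
\item If the error is as large as that of a histogram, then Gaussian concentration lets us place a small hill on the fit at any location, at bounded cost.
\item Stacking hills changes the slope cheaply. So $F$ is nearly affine on a ball of slopes.
\item Follow this flat piece through many scales until it stops growing. At its edge the error must be small, or else steps 1 and 2 would enlarge it. Convexity carries the smallness to the interior. There the estimator would both ignore the noise and reproduce a bump that is statistically indistinguishable from noise, which is impossible.
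\end{enumerate}

\begin{remark}
No direction of the gradient is excluded, and nothing is assumed about the curvature of $F$. The argument uses compactness, and gives no explicit speed for the $o(\cdot)$ terms.
\end{remark}

\section{A second phase transition}\label{sec:phase}

The inequality $2s_*/(s_*+1)\le2d/(d+2)$ is equivalent to $s_*\le d/2$. Combining Corollary \ref{cor:upper} with Theorems \ref{thm:lower} and \ref{thm:below} therefore gives the following.

\begin{corollary}\label{cor:phase}
For $d\ge3$ and $s\ge1$,
\[
\inf_{\lambda\ge0}\ \sup_{\theta_0\in\cH_d^s}\E\,\MSE(\htheta_\lambda,\theta_0)\quad
\begin{cases}
\asymp\alpha_n^{2s_*/(s_*+1)} & \text{if } s_*\le d/2,\\
=o(n^{-2/(2+d)}) & \text{if } s_*>d/2.
\end{cases}
\]
In the first case the ratio to the Sobolev rate tends to infinity. Standard tuning achieves both bounds.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
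\begin{tabular}{c|cc}
Dimension & Exact rate $\alpha_n^{2s_*/(s_*+1)}$ & Faster than the Sobolev rate\\ \hline
$3$ & $1\le s\le3/2$ & $s>3/2$: \ $o(n^{-2/5})$\\
$4$ & $1\le s\le2$ & $s>2$: \ $o(n^{-1/3})$\\
$5$ & $1\le s\le5/2$ & $s>5/2$: \ $o(n^{-2/7})$\\
$d\ge6$ & every $s\ge1$ & never
\end{tabular}
\caption{\small\it Worst-case risk of optimally tuned TV denoising over $\cH_d^s$.}
\label{tab:phase}
\end{table}

Table \ref{tab:phase} accounts for both the question and the experiment of \citet{swt}. The class $\cH_d^1$ lies in a canonically scaled Sobolev ball, so TV denoising is not minimax over that ball. It matches the ball's minimax rate only when given more than $d/2$ derivatives, which their linear signal has. Their phase transition at $d=3$ is thus followed by one at $d=6$, from which point no order of smoothness is enough. By Theorem \ref{thm:below}(b), the failure on linear signals in these dimensions comes from the boundary region.

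\section{Discussion}

We have determined when TV denoising on a grid reaches the Sobolev rate over a H\"older class, and found its exact rate whenever it does not. The exact rate for $s_*>d/2$ remains open. There we know only that the risk lies between $c\alpha_n^{2s_*/(s_*+1)}$ and $o(n^{-2/(2+d)})$. The exponents of the quadratic interface model \citep{dep} suggest $n^{-4/9}$ for a generic linear signal in 3d. A proof would seem to need a lower bound on the curvature of $F$, which is much more than the absence of flat pieces.

\appendix

\section{Proofs}

We first set up notation, and then prove the results in the order stated. Utility lemmas are collected in Appendix \ref{app:utility}.

By rescaling we take $\sigma=1$. Constants $C,c>0$ may depend on any fixed parameters, but not on $\ell$. An unmarked norm is Euclidean, and $\|w\|_Q$ is the norm of $w$ restricted to $Q$. Distances between nodes are in the sup norm. We write $Q(i,r)=\{j:|j-i|_\infty\le r\}$, $\partial Q$ for the outermost layer of a cube $Q$, and $Q^\circ=Q\setminus\partial Q$. Translation by $y$ is denoted $T_y$, and $\av$ denotes the average over $i\in\T$.

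We use Gaussian concentration in its standard form \citep{blm}. If $X$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,X\le1$ and $\P(|X-\E X|>t)\le2e^{-t^2/2}$. In particular, if $X\ge0$ and $\P(X\le K)\ge c$, then each moment of $X$ is bounded in terms of $K$ and $c$.

\paragraph{Flows and defects.}
Orient edges in the positive coordinate directions. On the grid or the torus, for an edge vector $a$ and a node vector $z$, put
\[
e(a,z)=\argmin_w\ \tfrac12\|z-w\|^2+\lambda\|a+Dw\|_1 .
\]
Then $\htheta_\lambda-\theta_0=e(D\theta_0,\zeta)$, and adding a constant to $z$ adds it to $e$. For us $a$ is either $D\theta$, or a constant slope $p\in\R^d$, equal to $p_k$ on edges in direction $k$. Accordingly set $u=\theta+e$, or $u_j=p\cdot j+e_j$ for $j\in\Z^d$. In both cases $Du=a+De$.

A \emph{flow} is an edge vector $g$ with $\|g\|_\infty\le\lambda$. The \emph{defect} of a function $w$ is the nonnegative edge vector
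\[
\mu_g(w)=\lambda|Dw|-g\,Dw ,
\]
with products taken edge by edge. We write $\sum_Q\mu_g(w)$ for its sum over the edges inside $Q$. The optimality conditions say that some flow $g$ satisfies
\begin{equation}\label{eq:kkt}
e=z-D^Tg,\qquad \mu_g(u)=0 .
\end{equation}
We always take the one of least norm, so that $g$ commutes with translations of the torus. Note that $|e_i-z_i|\le2d\lambda$.

For two problems on the same graph, expanding $\langle g'-g,Du'-Du\rangle$ by means of \eqref{eq:kkt} gives
\begin{equation}\label{eq:two}
\|e'-e\|^2+\sum\mu_g(u')+\sum\mu_{g'}(u)=\langle z'-z,e'-e\rangle+\langle g'-g,a'-a\rangle .
\end{equation}
In particular, $e$ is $1$-Lipschitz in $z$.

\paragraph{The noise.}
Extend $\zeta$ to independent standard Gaussians on $\T$. From now on, $z$ is $\zeta$ minus its mean over $\T$, and $z^V$ is $\zeta|_V$ minus its mean over $V$. Let $\cG$ be the event that $z=D^Tb$ on the torus and $z^V=D^Tb^V$ on the grid, for some $b,b^V$ with entries bounded by $\lambda/4$. Lemma \ref{lem:noise} gives $\P(\cG^c)\le Cne^{-c\lambda^2}$.

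All quantities whose expectations we take are bounded by fixed polynomials in $n$, $\lambda$ and $\|\zeta\|$. So for $A_0$ large and $\lambda\ge A_0\sqrt{\log n}$, the event $\cG^c$ contributes $O(n^{-10})$ to them. We omit such terms, and also assume $A_0$ is large enough that $\lambda\ge6$.

\subsection{Proof of Theorem \ref{thm:oracle} (upper bound at every signal)}

\paragraph{Bias on the torus.}
Let $e=e(D\theta,z)$ and $\beta=\E e=-D^T\E g$. Apply \eqref{eq:two} with $a'=DT_y\theta$ and $z'=z$. Since $D^T(g'-g)=e-e'$,
\[
\|e'-e\|^2\le-\langle e'-e,\,T_y\theta-\theta\rangle .
\]
The noise is stationary, so $\E e'=T_y\beta$. Jensen's inequality gives
\[
\|T_y\beta-\beta\|^2\le-\langle T_y\beta-\beta,\,T_y\theta-\theta\rangle .
\]
Now let $y$ be the difference of two independent uniform points of a cube with $r^d$ nodes. The mean of $(T_y-I)^T(T_y-I)$ is $2(I-K_r)$. Therefore
\[
\langle\beta,(I-K_r)\beta\rangle\le-\langle\beta,\theta-K_r\theta\rangle
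=\langle\E g,D(\theta-K_r\theta)\rangle\le\lambda\|D(\theta-K_r\theta)\|_1 .
\]
The sum of $\beta$ over such a cube is a signed sum of $\E g$ over its $2dr^{d-1}$ boundary edges. So $\|S_r\beta\|_\infty\le2d\lambda/r$. Adding $\langle\beta,K_r\beta\rangle=\|S_r\beta\|^2$, we obtain
\begin{equation}\label{eq:bias}
\|\E e\|^2\le\lambda\|D(\theta-K_r\theta)\|_1+C\lambda^2n/r^2 .
\end{equation}

\paragraph{Risk on the torus.}
Here $a$ may be a gradient or a constant slope. On $\cG$, Lemma \ref{lem:incr} gives $\|e-S_me\|^2\le Cm\|a\|\|e\|$, and hence $\|e\|^2\le4\|S_me\|^2+Cm^2\|a\|^2$. Each entry of $S_me$ is $m^{-d/2}$-Lipschitz in $z$, so has variance at most $m^{-d}$. Thus
\begin{equation}\label{eq:torus}
\E\|e\|^2\le4\|\E e\|^2+Cn/m^d+Cm^2\|a\|^2 .
\end{equation}

\paragraph{The boundary.}
Suppose $a$ agrees with $D\theta_0$ on the grid. Let $e^V=e(D\theta_0,z^V)$, with flow $g^V$, and let $\kappa$ be the mean of $z$ over $V$. The true error differs from $e^V$ by a constant of variance $1/n$, and $\E\kappa^2\le1/n$.

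Put $w=e^V+\kappa-e$ on $V$. Then $w=-D^T(g^V-g)$ on $V^\circ$, and $(g^V-g)Dw\ge0$ on each grid edge. Lemma \ref{lem:cutoff}, with $\chi_i=\min\{1,\mathrm{dist}(i,\partial V)/h\}$, gives
\begin{equation}\label{eq:interior}
\|\chi(e^V+\kappa-e)\|^2\le C\lambda^2\ell^{d-1}/h .
\end{equation}

On $\cG$ we also have $e^V=-D^T(g^V-b^V)$. On an edge where $|De^V|>|D\theta_0|$, the flow is $\lambda\,\mathrm{sign}(De^V)$. It follows that $(g^V-b^V)De^V\ge-2\lambda|D\theta_0|$ on every edge. Apply Lemma \ref{lem:cutoff} with $\chi'_i=\min\{1,(2-\mathrm{dist}(i,\partial V)/h)_+\}$ to get
\[
\|\chi'e^V\|^2\le C\lambda\|(D\theta_0)_{E_h}\|_1+C\lambda^2\ell^{d-1}/h .
\]
At each node, one of $\chi,\chi'$ equals $1$. Hence
\begin{equation}\label{eq:transfer}
\E\|\htheta_\lambda-\theta_0\|^2\le C\Big(1+\E\|e\|^2+\lambda\|(D\theta_0)_{E_h}\|_1+\frac{\lambda^2n}{h\ell}\Big).
\end{equation}
Together with \eqref{eq:bias} and \eqref{eq:torus}, this proves the theorem.
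\hfill\qedsymbol

\subsection{Proof of Corollary \ref{cor:upper} (upper bound over H\"older classes)}\label{app:cor}

Multiply $f$ by a fixed smooth function that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Extend the product with period $4$, and sample it to get $\theta\in\R^\T$.

In each direction, $\ell D\theta$ samples a bounded function, which has bounded $C^{s-1}$ norm when $s>1$. The kernel of $K_r$ is symmetric, so Taylor's theorem gives
\[
\|D\theta\|_\infty\le C/\ell,\qquad \|D(\theta-K_r\theta)\|_\infty\le C\ell^{-1}(r/\ell)^{s_*-1}.
\]
Choose $m\asymp\ell^{2/(d+2)}$, $r\asymp\ell\alpha_n^{1/(s_*+1)}$ and $h\asymp\ell\alpha_n^{1/2}$. The three brackets in Theorem \ref{thm:oracle} are then $O(n^{-2/(2+d)})$, $O(\alpha_n^{2s_*/(s_*+1)})$ and $O(\alpha_n^{3/2})$. The last is dominated by the second.
\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:lower} (lower bound for every tuning parameter)}

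We work on the grid, with $e=\htheta_\lambda-\theta_0$ and $\bar\zeta$ the mean of $\zeta$ over $V$. Put $\lambda_-=\sqrt{\log n}/(2d^2)$. None of the events below depends on $\lambda$.

\paragraph{Small $\lambda$.}
If $\lambda\le\lambda_-$, then $|e_i|\ge1$ whenever $|\zeta_i|\ge2d\lambda_-+1$. With probability tending to one, a fraction $n^{-1/(2d^2)-o(1)}$ of the nodes satisfy this. That fraction is much larger than $\alpha_n$.

\paragraph{Noise on large contours.}
Call two edges adjacent if they lie in a common unit square. We claim that there is a constant $L$ such that, with probability tending to one,
\begin{equation}\label{eq:contour}
\langle\zeta-\bar\zeta,\phi\rangle\le\tfrac12\lambda_-\|D\phi\|_1
\end{equation}
for every $\phi$ such that $D\phi$ has entries in $\{0,\pm1\}$ and each component of its support has at least $L$ edges.

Use the box averages $P_k$ of Lemma \ref{lem:noise}. For a large fixed $k$, that lemma bounds $\langle P_k\zeta-\bar\zeta,\phi\rangle$ by $\frac14\lambda_-\|D\phi\|_1$, with probability tending to one. The remainder is $\langle\zeta,\phi-P_k\phi\rangle$. It is at most $C$ times the sum of $|\zeta_i|$ over the boxes that contain an edge of the support.

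There are at most $nC^j$ connected sets of $j$ edges. For each, the corresponding sum has mean at most $Cj$ and is $C\sqrt j$-Lipschitz. By a union bound, with probability tending to one, all these sums are at most $C(j+\sqrt{j\log n})$. If $L$ and then $n$ are large, a component with $j\ge L$ edges thus contributes at most $\lambda_-j/4$. This proves \eqref{eq:contour}.

\paragraph{Removing small contours.}
Let $\lambda\ge\lambda_-$ and $B=\{\htheta_\lambda>0\}$. The restriction of $D\one_B$ to one component $\Gamma$ of its support sums to zero around every unit square. So it equals $D\phi_\Gamma$ for some $\phi_\Gamma$.

If $|\Gamma|<L$, then $\Gamma$ lies in a box of bounded size, whose complement in $V$ is connected. We may then take $\phi_\Gamma$ to vanish outside that box, and $|\phi_\Gamma|\le L$. Set $\phi=\one_B-\sum_{|\Gamma|<L}\phi_\Gamma$. Then $\|\phi\|_\infty\le C$, and $\phi=\one_B$ except at $C\|D\one_B\|_1$ nodes or fewer.

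By \eqref{eq:kkt}, $\langle g,D\phi\rangle=\lambda\|D\phi\|_1$ and $e$ has mean $\bar\zeta$. So \eqref{eq:contour} gives
\begin{equation}\label{eq:force}
\|e\|\|\phi\|\ge-\langle e-\bar\zeta,\phi\rangle\ge\tfrac12\lambda_-\|D\phi\|_1 .
\end{equation}

\paragraph{The signals.}
With $h$ an integer and $c_0>0$ small, take on $[0,1]^d$
\[
f(x)=\begin{cases}
c_0(h/\ell)^s\sin(\pi\ell x_1/h),\quad h\asymp\ell\alpha_n^{1/(s+1)}, & \text{if } s\le3,\\
c_0(h/\ell-x_1),\quad h\asymp\ell\alpha_n^{1/2}, & \text{if } s>3.
\end{cases}
\]
Both give signals in $\cH_d^s$. Let $B_0=\{\theta_0>0\}$, $N=|B_0|$ and $t=\lambda_-/h$. In both cases $t^2N\asymp n\alpha_n^{2s_*/(s_*+1)}$, so it suffices to show $\|e\|^2\ge ct^2N$. In both cases we also have, for fixed $\eta>0$ and large $n$,
\[
|\{i:|\theta_{0,i}|\le\eta t\}|\le C\eta N,\qquad \|D\one_{B_0}\|_1\le CN/h .
\]

We may assume $\|e\|^2\le\eta^3t^2N$, as otherwise there is nothing to prove. Then $|B\triangle B_0|\le C\eta N$, and so $\|D\one_B\|_1\le C\eta N$. Hence $\phi=\one_{B_0}$ except at $C\eta N$ nodes or fewer, and $\|\phi\|^2\le CN$.

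There are at least $cN/h$ disjoint segments in the first coordinate direction, each with at least $h-1$ nodes in $B_0$ and at least $h-1$ outside it. If $\eta$ is small, $\phi$ takes both values $0$ and $1$ on at least half of them. Thus $\|D\phi\|_1\ge cN/h$, and \eqref{eq:force} gives $\|e\|^2\ge ct^2N$.
\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:below} (risk below the Sobolev rate)}

We work on the torus, along sequences with $\ell\to\infty$. A \emph{scale} is a sequence $\rho\in[\ell^{-1},\ell^{-1/2}]$. To it we attach a length $m$ and a height $\tau$:
\[
m=\rho^{-2/(d+2)},\qquad \tau=m^{-d/2}=\rho m,\qquad \tau^2=\rho^\gamma,\quad\text{where }\gamma=\frac{2d}{d+2}>1 .
\]
A function of size $\tau$ on a cube of radius $m$ has norm of order one. When $\rho=1/\ell$, we have $\tau^2=n^{-2/(2+d)}$.

\paragraph{The effective penalty.}
For a constant slope $p$, define
\[
F(p)=\frac1{|\T|}\,\E\min_w\Big\{\tfrac12\|w\|^2-\langle z,w\rangle+\lambda\|p+Dw\|_1\Big\},
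\qquad R(p)=\E\,e(p,z)_0^2 .
\]
Let $\bar g(p)\in\R^d$ be the mean of the optimal flow in each direction. The field $e(p,z)$ is stationary and sums to zero, so it has mean zero. By \eqref{eq:torus},
\begin{equation}\label{eq:R}
R(p)=O(\tau^2)\quad\text{when } p=O(\rho),
\end{equation}
uniformly over scales. Substituting \eqref{eq:kkt} in the definition of $F$ gives
\begin{gather}
F(p)=\bar g(p)\cdot p-\tfrac12R(p),\label{eq:legendre}\\
F(p')-F(p)-\bar g(p)\cdot(p'-p)=\frac1{|\T|}\,\E\Big[\tfrac12\|e'-e\|^2+\sum\mu_g(u')\Big].\label{eq:bregman}
\end{gather}
So $F$ is convex, with subgradient $\bar g$. On $\cG$, we have $\langle z,w\rangle\le\frac\lambda4(\|p+Dw\|_1+|\T||p|_1)$. Also $\|p+Dw\|_1\ge|\T||p|_1$, because $Dw$ sums to zero in each direction. Hence
\begin{equation}\label{eq:coercive}
F(p)\ge\tfrac14\lambda|p|-O(n^{-10}).
\end{equation}

Say that $F$ is \emph{flat at $p$ on scale $\rho$} if there are constants $c,C>0$ such that the left side of \eqref{eq:bregman} is at most $C\tau^2$ whenever $|p'-p|\le c\rho$.

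\paragraph{Hills.}
For $K\ge1$, a \emph{$K$-hill of slope $p$} is a function $H$ on a cube $Q$ centered at $0$, with $Q(0,m/K)\subseteq Q\subseteq Q(0,Km)$, such that
\[
|H_j-p\cdot j|\le K\tau\ \text{ on }Q,\qquad
H_j\ge p\cdot j\ \text{ on }Q(0,m/K),\qquad
H_j\le p\cdot j-\tau/K\ \text{ on }\partial Q .
\]
Define the \emph{cost}
\[
X_K(p)=\inf_{Q,H,g}\Big\{\sum\nolimits_Q\mu_g(H)+\|z-D^Tg\|_{Q^\circ}\Big\},
\]
where the infimum is over all such hills and all flows. This is a $1$-Lipschitz function of $z$. The analogous cost at any other center has the same law.

\begin{lemma}[Large errors make hills cheap]\label{lem:hill}
Let $a$ be a gradient or a constant slope, and let $e=e(a,z)$. Assume that
\begin{enumerate}
\item[(i)] $\|a\|_\infty=O(\rho)$;
\item[(ii)] $\max_{|y|_\infty\le Lm}\|T_ya-a\|_\infty=o(\tau^2/\lambda)$ for each fixed $L$;
\item[(iii)] $\av(\E e_i)^2=o(\tau^2)$.
\end{enumerate}
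If $\av\E e_i^2$ is not $o(\tau^2)$, then along a subsequence there are a constant $K$ and slopes $p=O(\rho)$ with $\P(X_K(p)\le K)\ge1/2$. If $a$ is constant, we may take $p=a$.
\end{lemma}

\begin{proof}
Put $x=e/\tau$, and pass to a subsequence on which $\av\E x_i^2$ is bounded below. By \eqref{eq:torus} and Lemma \ref{lem:incr},
\begin{equation}\label{eq:mscont}
\av\E x_i^2\le C,\qquad \av\E(x_{i+y}-x_i)^2\le C|y|_\infty/m .
\end{equation}
For a fixed $r\in(0,1)$, let $\bar x_i$ and $v_i^2$ be the empirical mean and variance of $x$ over $Q(i,2rm)$. Put $\tilde x_i=\bar x_i-\E\bar x_i$ and $\omega_i=(\E v_i^2)^{1/2}$. Then $\av\omega_i^2\le Cr$ and $\av\E(x_i-\bar x_i)^2\le Cr$. Concentration gives $\E\tilde x_i^4\le Cr^{-2d}$.

\emph{Choosing a location.}
For one small $r$, these facts and (iii) show that $\av\E\tilde x_i^2$ is bounded below. By H\"older's inequality and the fourth moment bound, so is $\av\E|\tilde x_i|$. Jensen's inequality then gives $\av\E|x_i|\ge3\delta$ for some constant $\delta>0$.

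Lemma \ref{lem:max}, with $t=\tau\bar x_i$, gives
\begin{equation}\label{eq:osc}
\max_{j\in Q(i,rm)}|x_j-\bar x_i|\le O_i:=C_1(v_i+r)
\end{equation}
on $\cG\cap\{|\bar x_i|\le m^{d/2-1}\}$, where $C_1$ does not depend on $r$. Now fix $r$ so small that
\[
\av\big[\E|\tilde x_i|-8C_1(\omega_i+r)\big]\ge2\delta .
\]
The terms of this average are bounded above by a constant. So a fraction of the nodes that is bounded below satisfies
\begin{equation}\label{eq:goodnode}
\E|\tilde x_i|\ge\delta+8C_1(\omega_i+r).
\end{equation}

Fix such an $i$. Call $y\in\lfloor rm\rfloor\Z^d\cap Q(0,\ell)$ \emph{close} if $\E|\tilde x_{i+y}-\tilde x_i|\le\frac12\E|\tilde x_i|$. The mean of $\tilde x_{i+y}$ over $k$ close points has first absolute moment at least $\delta/2$. The cubes involved have bounded overlap, so this mean has variance at most $C/(kr^d)$. Hence there are at most $k_0$ close points, for a constant $k_0$. For some integer $2\le L\le k_0+2$, the shell
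\[
Y=\big\{y\in\lfloor rm\rfloor\Z^d:\ |y|_\infty=L\lfloor rm\rfloor\big\}
\]
therefore has no close point. It has boundedly many elements. The cubes $Q(i+y,rm)$, $y\in Y$, cover $\partial Q$, where $Q=Q(i,L\lfloor rm\rfloor)$.

By stationarity of $z$, the number $\omega_{i+y}$ equals the value of $\omega_i$ for a translate $a'$ of $a$. By \eqref{eq:two} and (ii), for $|y|_\infty=O(m)$,
\[
\av(\omega_{i+y}-\omega_i)^2\le\frac{\E\|e(a',z)-e(a,z)\|^2}{\tau^2|\T|}\le\frac{2\lambda\|a'-a\|_1}{\tau^2|\T|}\to0 .
\]
Using Markov's inequality, we can thus choose $i$ satisfying \eqref{eq:goodnode} so that also
\[
\E\|e\|^2_{Q(i,(k_0+4)m)}\le C,\qquad \E\bar x_{i+y}\to0,\qquad \omega_{i+y}-\omega_i\to0,
\]
for $y=0$ and for each of the boundedly many points of the possible shells.

\emph{Events of positive probability.}
For $y\in Y$, the variable $Z=\bar x_i-\bar x_{i+y}$ has mean $o(1)$ and bounded second moment. Since $y$ is not close, $\E Z_+\ge\frac14\E|\tilde x_i|-o(1)$. By \eqref{eq:goodnode},
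\[
\E(Z-O_i-O_{i+y})_+\ge\delta/4-o(1).
\]
By Cauchy--Schwarz, $Z-O_i-O_{i+y}\ge\delta/8$ with probability bounded below. Lemma \ref{lem:max} also shows that $\max_Q|x|$ is bounded in probability. In view of \eqref{eq:osc}, for a large constant $C_2$ the closed set
\[
\Omega_y=\Big\{z:\ \min_{Q(i,rm)}x\ge\max_{Q(i+y,rm)}x+\delta/8,\quad \max_Q|x|\le C_2\Big\}
\]
has probability bounded below. By concentration, $\E\,\mathrm{dist}(z,\Omega_y)^2\le C$.

\emph{The hill.}
Given $z$, with optimal flow $g$, let $z^y$ be a nearest point of $\Omega_y$. Let $e^y=e(a,z^y)$. Let $\theta$ satisfy $D\theta=a$ on $Q$ and $\theta_i=0$, and define
\[
H=\theta+\min_{y\in Y}\Big(e^y-\min_{Q(i,rm)}e^y\Big)+\frac{\delta\tau}{32}.
\]
Let $p$ list the values of $a$ on the $d$ positive edges at $i$. By (ii), $\theta_j=p\cdot(j-i)+o(\tau)$ on $Q$. So $H_j-p\cdot(j-i)$ is $O(\tau)$ on $Q$, nonnegative on $Q(i,rm)$, and at most $-\delta\tau/16$ on $\partial Q$. Thus $H$ is a $K$-hill centered at $i$ for all large constants $K$.

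By Lemma \ref{lem:glue} and \eqref{eq:two}, $\sum_Q\mu_g(H)\le\sum_{y\in Y}\|z^y-z\|^2$. Also $\|z-D^Tg\|_{Q^\circ}=\|e\|_{Q^\circ}$. Both have bounded expectation, so Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Cheap hills make $F$ flat]\label{lem:flat}
If $p=O(\rho)$ and $\P(X_K(p)\le K)\ge1/2$ for a constant $K$, then $F$ is flat at $p$ on scale $\rho$.
\end{lemma}

\begin{proof}
Let $|p'-p|\le c\rho$, and let $(e,u,g)$ and $(e',u',g')$ be the solutions for $p$ and $p'$. By \eqref{eq:R}, \eqref{eq:bregman} and stationarity, it suffices to prove
\begin{equation}\label{eq:goal}
\E\sum\nolimits_{Q(0,m)}\mu_g(u')\le C .
\end{equation}
We shall modify a vertical shift of $u$, which has zero defect, until it equals $u'$ on $Q(0,m)$.

Write $t=\tau/K$ and $Q_k=Q(0,kKm)$. Let $J$ be the least positive integer such that $|e|,|e'|\le Jt/16$ on $Q_{J+2}$. The norms of $e$ and $e'$ on a cube of radius $2m$ are $1$-Lipschitz in $z$, and have bounded means. Lemma \ref{lem:max} and a union bound give
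\begin{equation}\label{eq:Jtail}
\P(J>k,\ \cG)\le Ck^de^{-ck^2}.
\end{equation}
So the event $J>\log\ell$ contributes $o(1)$ to \eqref{eq:goal}. Assume $J\le\log\ell$, so that $Q_{J+2}$ embeds in the torus. If the constant in $|p'-p|\le c\rho$ is small in terms of $K$, then
\begin{equation}\label{eq:tube}
|u_j-p\cdot j|\le Jt/8,\qquad|u'_j-p\cdot j|\le Jt/8\qquad\text{on }Q_{J+2}.
\end{equation}

For each $i$ in the lattice $\Lambda=\lfloor m/K\rfloor\Z^d$, let $X_i$ be the cost centered at $i$. Its moments are bounded. Choose a hill $H^i$ and a flow with total cost at most $X_i+1$. Normalize $H^i$ by an additive constant, so that its defining inequalities compare $H^i_j$ with $p\cdot j$.

Start with $w=u-Jt/4$. For $k=0,1,\ldots,J$ in turn, run through $i\in\Lambda\cap Q_{J-k+1}$. On the cube of $H^i$, replace $w$ by
\[
\max\{w,\ H^i+(k-J/2)t\}.
\]
After round $k$ we have $w_j\ge p\cdot j+(k-J/2)t$ on $Q_{J-k+1}$, because the central cubes of the hills cover this set.

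Each hill lies below the current $w$ on the boundary of its cube. In round $0$ this follows from \eqref{eq:tube}. In round $k\ge1$, the cube lies in $Q_{J-k+2}$, and the hill is at most $p\cdot j+(k-1-J/2)t$ on its boundary, so it follows from the previous round.

Lemma \ref{lem:glue} therefore applies at each step. The change in $w$ has norm at most $CJ$. The two flows differ by a vector whose image under $D^T$ has norm at most $X_i+CJ$ on the interior of the cube. So the total defect $\sum\mu_g(w)$ rises by at most $CJ^2(1+X_i)$. Each center is used at most $J+1$ times.

At the end, \eqref{eq:tube} shows that $w\ge u'$ on $Q(0,m)$, whereas $w=u-Jt/4\le u'$ on $\partial Q_{J+2}$. Replace $w$ by $\min\{w,u'\}$ on $Q_{J+2}$. Since $\mu_{g'}(u')=0$ and $D^T(g'-g)=e-e'$, Lemma \ref{lem:glue} bounds the extra defect by $CJ^{d+2}$. The resulting function equals $u'$ on $Q(0,m)$. Hence
\[
\sum\nolimits_{Q(0,m)}\mu_g(u')\le CJ^3\sum_{i\in\Lambda\cap Q_{J+1}}(1+X_i).
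\]
The last sum has at most $CJ^d$ terms. Cauchy--Schwarz and \eqref{eq:Jtail} give \eqref{eq:goal}.
\end{proof}

\begin{lemma}[No flat pieces]\label{lem:noflat}
There is no sequence $\ell\to\infty$, with slopes $p_0=O(1/\ell)$, along which $F$ is flat at $p_0$ on scale $1/\ell$.
\end{lemma}

\begin{proof}
Suppose there is. Define the convex functions
\[
\Phi_\rho(q)=\rho^{-\gamma}\big(F(\rho q)-\rho\,\bar g(p_0)\cdot q\big),
\]
and put $R_\rho(q)=\rho^{-\gamma}R(\rho q)$. Fix a closed ball $\cB$ centered at $0$ that contains the unit balls about the points $\ell p_0$. By \eqref{eq:R}, $R_\rho\le C$ on $\cB$ at all scales. Since $\bar g(p_0)$ is a subgradient, \eqref{eq:legendre} gives
\begin{equation}\label{eq:Philower}
\Phi_\rho\ge-\tfrac12\rho^{-\gamma}R(p_0)\ge-C(\rho\ell)^{-\gamma}.
\end{equation}
Equation \eqref{eq:legendre} also shows that $F(\rho q)/\rho$ has derivative $R(\rho q)/(2\rho^2)$ for almost every $\rho$. Integrating, we get for $\rho'\le\rho$
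\begin{equation}\label{eq:ode}
\Phi_\rho(q)=(\rho'/\rho)^{\gamma-1}\Phi_{\rho'}(q)+\frac12\int_{\rho'/\rho}^1t^{\gamma-2}R_{t\rho}(q)\,dt .
\end{equation}
As $\gamma>1$, there is a constant $M_0$ such that
\begin{equation}\label{eq:contract}
\Phi_\rho\le\eta\,\Phi_{\rho'}+(1-\eta)M_0\quad\text{on }\cB,\qquad\text{where }\eta=(\rho'/\rho)^{\gamma-1}.
\end{equation}

\emph{A flat piece that has stopped growing.}
Fix a large $M>M_0$, and let $U_\rho=\{q\in\cB:\Phi_\rho(q)\le M\}$. These sets are convex, contain $0$, and increase with $\rho$ by \eqref{eq:contract}. By flatness, $U_{1/\ell}$ contains a ball of fixed radius.

Split $[\ell^{-1},\ell^{-1/2}]$ into $\lceil\sqrt{\log\ell}\,\rceil$ intervals of equal logarithmic length. Across one of them, say $[\rho_-,\rho_+]$, the volume of $U_\rho$ grows by $o(1)$. Pass to a subsequence on which $U_{\rho_-}$ and $U_{\rho_+}$ converge in the Hausdorff metric. The limits are nested convex bodies of equal volume, so they are one body $U$. From now on let $\rho=\sqrt{\rho_-\rho_+}$, so that $\rho/\rho_-\to\infty$ and $\rho_+/\rho\to\infty$.

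\emph{The edge of the flat piece.}
Let $\Sigma$ be the part of the boundary of $U$ that lies in the interior of $\cB$. Let $q_\ell\in U_{\rho_-}$ converge to $q\in\Sigma$. We claim that $R_{t\rho}(q_\ell)\to0$ for each fixed $t\in(0,1]$.

If not, Lemmas \ref{lem:hill} and \ref{lem:flat} apply along a subsequence to the constant slope $t\rho q_\ell$. They show that $\Phi_{t\rho}$ is within a constant of its tangent affine function on a ball of fixed radius about $q_\ell$. That affine function is at most $M$ at the center, and is bounded below on the ball by \eqref{eq:Philower}. So it is bounded above on the ball, and then so is $\Phi_{t\rho}$. By \eqref{eq:contract}, $U_{\rho_+}$ eventually contains a ball of fixed radius about $q_\ell$. This contradicts $q\in\Sigma$, and proves the claim.

Now \eqref{eq:ode} with $\rho'=\rho_-$, and dominated convergence, give $\Phi_\rho(q_\ell)\to0$.

\emph{From the edge to the interior.}
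Along a further subsequence, $\bar g(p_0)/\lambda$ tends to a vector $\nu$. By \eqref{eq:coercive}, $U\subseteq\{q:\nu\cdot q\ge|q|/4\}$. So for small $c>0$, the slice $U\cap\{\nu\cdot q=c\}$ lies in the interior of $\cB$, and its extreme points lie in $\Sigma$. Since $0\in U$, the convex hull of $\Sigma$ has nonempty interior.

Choose $d+1$ affinely independent points of $\Sigma$, and approximate them from $U_{\rho_-}$. Convexity and \eqref{eq:Philower} show that $\Phi_\rho\to0$ uniformly on a fixed ball, with center $q_*$ and radius $2c_*$, say. Its subgradients then tend to zero on the concentric ball of radius $c_*$.

Let $p=\rho q_*$. Let $p'$ run over the $2d$ slopes obtained by changing one coordinate of $p$ by $\pm c_*\rho$. From \eqref{eq:legendre} and \eqref{eq:bregman},
\begin{equation}\label{eq:perfect}
R(p)=o(\tau^2),\qquad R(p')=o(\tau^2),\qquad \E\sum\nolimits_Q\mu_g(u')\to0,
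\end{equation}
where $Q=Q(0,2m)$. Apply Lemma \ref{lem:max} with a radius that is an arbitrarily small multiple of $m$. It shows that $\max_Q|e|/\tau$ and $\max_Q|e'|/\tau$ tend to zero in probability.

\emph{The contradiction.}
Define
\[
H=c_*\tau+\min_{p'}u',\qquad \phi=(H-u)_+\one_Q,\qquad \psi_j=c_*\tau\big(1-|j|_\infty/m\big)_+ .
\]
Then $\|\psi\|\asymp1$, and $\|\phi-\psi\|\to0$ in probability. With probability tending to one, $H\le u$ on $\partial Q$. So Lemma \ref{lem:glue} and \eqref{eq:perfect} give $\sum\mu_g(u+\phi)\to0$ in probability.

Let $\psi^\circ$ be $\psi$ minus its mean over $\T$, so that $\|\psi^\circ-\psi\|\to0$. By \eqref{eq:kkt}, the criterion defining $e(p,z+\psi^\circ)$, evaluated at $e+w$, equals
\[
\tfrac12\|w-\psi^\circ\|^2+\sum\mu_g(u+w)
\]
up to a term not involving $w$. Comparing its minimizer with $w=\phi$ gives
\begin{equation}\label{eq:track}
\|e(p,z+\psi^\circ)-e(p,z)-\psi\|\to0\quad\text{in probability.}
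\end{equation}

On the other hand, $\|e(p,z)\|_Q\to0$ in probability. The likelihood ratio of $z+\psi^\circ$ with respect to $z$ has second moment $\exp(\|\psi^\circ\|^2)=O(1)$. So $\|e(p,z+\psi^\circ)\|_Q\to0$ in probability as well. This contradicts \eqref{eq:track}, because $\|\psi\|_Q\asymp1$.
\end{proof}

\paragraph{Completing the proof.}
Take $\rho=1/\ell$. The three lemmas show that $\av\E e_i^2=o(\tau^2)$ for every sequence $a$ satisfying (i)--(iii) of Lemma \ref{lem:hill}.

For part (a), take any sequence in $\cH_d^s$, extend it as in Appendix \ref{app:cor}, and let $a=D\theta$. Condition (i) is clear. Condition (iii) follows from \eqref{eq:bias}, since $s_*>d/2$ implies $\alpha_n^{2s_*/(s_*+1)}=o(\tau^2)$. For (ii), note that $m/\ell=\tau$ and $1/\ell=\tau^{1+2/d}$. So for $|y|_\infty\le Lm$,
\[
\|T_ya-a\|_\infty\le C\ell^{-1}(m/\ell)^{\min\{s,2\}-1}=C\tau^{\min\{s,2\}+2/d}.
\]
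The exponent exceeds $2$, because $s>d/2$ and $d/2+2/d\ge2$. As $\lambda$ is only logarithmic, (ii) holds. Finally apply \eqref{eq:transfer}. Its boundary terms add $O(\alpha_n^{3/2})=o(\tau^2)$ to the risk.

For part (b), take $a=p$, for which (i)--(iii) are immediate. Apply \eqref{eq:interior} with $h=\lfloor\epsilon\ell\rfloor$. The extra risk is $O(\lambda^2/\ell^2+1/n)$, which is $o(\tau^2)$ since $\gamma<2$.
\hfill\qedsymbol

\section{Utility lemmas used in the proofs}\label{app:utility}

The first lemma gives the noise bound of \citet{hr} for $d\ge3$, in a form that separates scales. Consider a grid of side $N$. For $2^k\le N$, cut each axis into intervals of length $2^k$, merging any remainder into the last interval. These partitions are nested. Let $P_k$ average over the resulting boxes.

\begin{lemma}\label{lem:noise}
Let $\zeta$ be standard Gaussian on this grid, with mean $\bar\zeta$, and put $M=\max_k2^{kd/2}\|P_k\zeta\|_\infty$. Then $\P(M>t)\le4N^de^{-t^2/2}$. For all $k$ and $w$,
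\[
|\langle P_k\zeta-\bar\zeta,w\rangle|\le CM\,2^{-k(d-2)/2}\|Dw\|_1 .
\]
Consequently $\zeta-\bar\zeta=D^Tb$ for some $b$ with $\|b\|_\infty\le CM$, on the grid and also on the torus of side $N$.
\end{lemma}

\begin{proof}
There are at most $2N^d$ boxes in all, and an average at level $k$ has variance at most $2^{-kd}$. This gives the tail bound. Averaging one coordinate at a time shows that $\|w-P_jw\|_1\le C2^j\|Dw\|_1$. Hence
\[
|\langle(P_j-P_{j+1})\zeta,w\rangle|=|\langle(P_j-P_{j+1})\zeta,\,w-P_{j+1}w\rangle|\le CM2^{j-jd/2}\|Dw\|_1 .
\]
Sum over $j\ge k$. The last claim follows from the case $k=0$ by duality. On the torus, extend $b$ by zero.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $0\le\chi\le1$ be a function on the grid. Suppose $w=-D^Tg$ wherever $\chi\ne0$, where $\|g\|_\infty\le2\lambda$ and $g\,Dw\ge-\omega$ for an edge vector $\omega\ge0$. Let $E_\chi$ be the edges with both endpoints in the support of $\chi$. Then
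\[
\|\chi w\|^2\le2\sum\nolimits_{E_\chi}\omega+C\lambda^2\|D\chi\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\|\chi w\|^2=-\langle g,D(\chi^2w)\rangle$. On an edge $\{i,j\}$ with $\chi_i\ge\chi_j$,
\[
D(\chi^2w)=\chi_j^2\,Dw\pm(\chi_i^2-\chi_j^2)w_i .
\]
So this edge contributes at most $\chi_j^2\omega+4\lambda|D\chi|\,\chi_i|w_i|$. Summing gives $\|\chi w\|^2\le\sum_{E_\chi}\omega+C\lambda\|D\chi\|\|\chi w\|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:incr}
On $\cG$, the torus solution $e=e(a,z)$ satisfies $\|T_ye-e\|^2\le C|y|_\infty\|a\|\|e\|$ for every $y$.
\end{lemma}

\begin{proof}
Put $w_i=e_i|e_i|$. Since $e=D^T(b-g)$, we have $0\le\langle e,w\rangle=\langle b-g,Dw\rangle$.

An edge with $|De|>|a|$ has $g=\lambda\,\mathrm{sign}(Dw)$, so contributes at most $-\frac34\lambda|Dw|$. Any other edge $\{i,j\}$ contributes at most $\frac54\lambda|Dw|$, and there $|Dw|\le|a|(|e_i|+|e_j|)$. Therefore $\|Dw\|_1\le C\|a\|\|e\|$.

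To finish, use $(e_i-e_j)^2\le2|w_i-w_j|$, valid for any two nodes, and $\|T_yw-w\|_1\le|y|_\infty\|Dw\|_1$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $a$ be a gradient or a constant slope on the torus. On $\cG$, for every node $i$, every $1\le r\le\ell$ and every real $t$ with $|t|r\le1$,
\[
|e_i-t|\le Cr^{-d/2}\|e-t\|_{Q(i,r)}+Cr\|a\|_\infty .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $e_i-t>2dr\|a\|_\infty$. Let $B=\{j:u_j\ge u_i\}$ and $B_k=B\cap Q(i,k)$. On $B_r$ we have $e-t\ge(e_i-t)/2>0$. So it suffices to prove $|B_r|\ge cr^d$.

Let $k\le r$ be a nonnegative integer, and let $N_k$ count the edges leaving $B_k$. At most $|B_{k+1}|-|B_k|$ of them end in $B$. On the others, $g\,D\one_{B_k}=\lambda$. Hence
\[
-|t||B_k|\le\langle e,\one_{B_k}\rangle=\langle b-g,D\one_{B_k}\rangle\le-\tfrac34\lambda N_k+2\lambda\big(|B_{k+1}|-|B_k|\big).
\]
Counting along lines gives $|B_k|\le\frac32rN_k$. Since $\lambda\ge6$, it follows that $|B_{k+1}|-|B_k|\ge N_k/4$. The edge isoperimetric inequality in $\Z^d$ gives $N_k\ge c|B_k|^{1-1/d}$. Starting from $|B_0|=1$, induction yields $|B_k|\ge c(k+1)^d$.
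\end{proof}

\begin{lemma}\label{lem:glue}
For any flow $g$ and functions $w,H$, edge by edge,
\[
\mu_g(\max\{w,H\})+\mu_g(\min\{w,H\})\le\mu_g(w)+\mu_g(H).
\]
Suppose further that $H\le w$ on the boundary of a cube $Q$. Let $\tilde w$ equal $\max\{w,H\}$ on $Q$ and $w$ elsewhere. Then the defect changes only on edges inside $Q$, and for any second flow $g'$,
\[
\sum\nolimits_Q\mu_g(\tilde w)\le\sum\nolimits_Q\mu_g(w)+\sum\nolimits_Q\mu_{g'}(H)+\|D^T(g'-g)\|_{Q^\circ}\|\tilde w-w\| .
\]
The same holds with the minimum in place of the maximum if $H\ge w$ on $\partial Q$.
\end{lemma}

\begin{proof}
On an edge, the increments of the maximum and the minimum lie between $Dw$ and $DH$, and have the same sum as these. The defect is a convex function of the increment, which gives the first claim.

Apply that claim with $g'$ to get $\mu_{g'}(\tilde w)\le\mu_{g'}(w)+\mu_{g'}(H)$ inside $Q$. Converting from $g'$ to $g$ adds $\langle g'-g,D(\tilde w-w)\rangle$ to the summed inequality. Since $\tilde w-w$ is supported in $Q^\circ$, Cauchy--Schwarz bounds this term as stated.
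\end{proof}

\end{document}
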